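\documentclass{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{ex}{Example}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title{Eigenvalues of finite-rank copulas and the Karpelevich region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the eigenvalues of the matrices of rank at most $p$ which define
copulas in the sense of Amblard, Girard and Menneteau. This amounts to
Karpelevich's problem on stochastic matrices, with the rank bounded instead
of the order. Outside a set of directions whose measure tends to zero as
$p\to\infty$, we prove that the largest possible modulus is exactly
Karpelevich's bound for order $p$. Some exceptional directions are
unavoidable: for an absolute constant $\kappa>0$ and all large $p$, we
construct a copula density of rank at most $p$ with an eigenvalue that no
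stochastic matrix of order at most $(1+\kappa)p$ can have.
\end{abstract}

\section{Introduction}

A copula density is a probability density on $[0,1]^2$ whose two margins are
uniform. Many classical densities are finite sums of products of univariate
functions, among them the Farlie-Gumbel-Morgenstern, Bernstein and
checkerboard densities. Amblard, Girard and Menneteau~\cite{AGM} gathered
them in one family,
\begin{equation}
\label{family}
c(u,v)={}^t\phi(u)A\phi(v),
\end{equation}
where $\phi$ is a finite vector of orthonormal functions with $\phi_1=1$. The
real matrix $A$ ranges over the set ${\mathcal A}_\phi$ defined by
$Ae_1={}^t\!Ae_1=e_1$ and $c\geq0$ on $[0,1]^2$. They showed that
${\mathcal A}_\phi$ is a semi-group, whose product corresponds to the Markov
product of copulas~\cite{Darsow}. They also noted that its elements have the
eigenvalue $1$ and a non-negative trace. We ask how far this spectral
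information can be improved. An eigenvalue $\lambda=re^{2\pi i\theta}$ gives a
function $f$ with ${\mathbb E}(f(U_k)\mid U_0)=\lambda^kf(U_0)$ along the
Markov chain driven by $c$. The question is thus how slowly an oscillation of
frequency $\theta$ can decay in a model with $p$ terms.

For stochastic matrices of order $p$, the eigenvalues fill a region
$\Theta_p$ which was determined by Karpelevich~\cite{Karp}, after the work of
Dmitriev and Dynkin~\cite{DD}. See~\cite{Ito,KLS,VG} for modern statements and
proofs. This theorem does not apply to~(\ref{family}), because $A$ may have
negative entries and $c$ need not be a mixture of $p$ product densities, even
for $p=3$~\cite{CR}. Boyle and Handelman~\cite{BH} characterized the non-zero
spectra of primitive matrices, but without control of the rank. Closest to our
question, Johnson, Laffey and Loewy~\cite{JLL} used Carath\'eodory's theorem
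to realize the non-zero spectrum of a non-negative matrix with an order at
most quadratic in its rank.\\

\noindent Here, the problem is solved for large $p$ in most directions.
Outside a set of frequencies $\theta$ whose measure tends to zero, matrices of
rank at most $p$ and arbitrary size have exactly the same eigenvalues as
stochastic matrices of order $p$. This is not true at all frequencies: there
are eigenvalues near $1$ for which the least order exceeds the least rank by a
constant factor. The eigenvalue regions are introduced in
Section~\ref{secdef} and the sharp bound is stated in Section~\ref{secmain}.
Section~\ref{secgeo} presents the geometric results on which it rests, and
Section~\ref{secex} the examples which leave the Karpelevich region. Some open
questions are listed in Section~\ref{secconc}. All proofs are in the Appendix.

\section{Eigenvalue regions}
\label{secdef}

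We identify $\mathbb C$ with the plane. A polygon is the convex hull of a
finite set, sectors have their apex at $0$, and discs are centered at $0$.

\begin{definition}
Let $p\geq2$. We denote by ${\mathcal R}_p$ the set of eigenvalues of the
matrices $A\in{\mathcal A}_\phi$ of rank at most $p$, where $\phi$ is
arbitrary. We denote by ${\mathcal S}_p$ the subset obtained from matrices of
size $p\times p$.
\end{definition}

These regions can be compared with the classical ones as follows.

\begin{prop}
\label{propred}
${\mathcal R}_p$ is the set of eigenvalues of the stochastic matrices of rank
at most $p$, and matrices of order at most $3p$ suffice. Moreover,
$$
\Theta_p\subset{\mathcal S}_p\subset{\mathcal R}_p\subset\Theta_{3p}.
$$
\end{prop}

The Farey fractions of order $n$ are the reduced fractions of $[0,1]$ with
denominator at most $n$. For $n\geq2$, an irrational $\theta\in(0,1)$ lies
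between two consecutive ones. We write them $a/q$ and $a'/s$ with $q<s$, and we
put $q_n(\theta)=q$. Then $|a'q-as|=1$ and $s\leq n<q+s$. Three known facts
will be used.

\begin{itemize}
\item[(K1)] If a polygon $P\neq\{0\}$ has at most $n$ vertices and
$\lambda P\subset P$, then $\lambda\in\Theta_n$~\cite{DD}.
\item[(K2)] If $n\geq3$ and $\lambda\in\Theta_n$, then
$1-\mathrm{Re}\,\lambda\geq\tan(\pi/n)\,|\mathrm{Im}\,\lambda|$~\cite{DD}.
\item[(K3)] Let $n\geq4$ and let $\theta$ be irrational. Put
$d=\lfloor n/q\rfloor$, $\alpha=2\pi|q\theta-a|$ and $\beta=2\pi|s\theta-a'|$.
For $r\geq0$, one has $re^{2\pi i\theta}\in\Theta_n$ if and only if
$r\leq r_n(\theta)$, where $r_n(\theta)$ is the root in $(0,1)$ of
\begin{equation}
\label{karp}
r^{s/d}\sin\alpha+r^q\sin(\beta/d)=\sin(\alpha+\beta/d).
\end{equation}
\end{itemize}
Statement (K3) is Karpelevich's theorem in polar form, see~\cite{KLS} and
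\cite{VG}, Theorem~1.1. In particular, $r_n(\theta)$ depends on $n$ only
through the two fractions and $d$.

\section{A sharp bound in most directions}
\label{secmain}

Our main result is the following.

\begin{theo}
\label{theomain}
There are sets $E_p\subset[0,1)$, whose Lebesgue measure tends to $0$ as
$p\to\infty$, such that for all $\theta\in[0,1)\setminus E_p$ and $r\geq0$,
$$
re^{2\pi i\theta}\in{\mathcal R}_p
\;\Longleftrightarrow\;
re^{2\pi i\theta}\in{\mathcal S}_p
\;\Longleftrightarrow\;
r\leq r_p(\theta).
$$
\end{theo}

The bound on the modulus has no error term. In these directions, the boundary
of ${\mathcal R}_p$ is given by~(\ref{karp}) with $n=p$, and it is attained by
densities which are constant on the cells of a grid with at most $p$ intervals
on each axis. By Proposition~\ref{propred}, the same bound holds for
stochastic matrices of rank at most $p$ and of any order.

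For most $\theta$, the radius $r_n(\theta)$ does not change when $n$ increases
by a small fraction of itself. It is therefore enough to realize each
eigenvalue exactly with slightly more than $p$ states.

\begin{prop}
\label{proporder}
For each $\varepsilon\in(0,1/8]$ there are $\gamma\in(0,1)$ and $p_0$ with the
following property. Let $p\geq p_0$ and $p_1=\lfloor\gamma p\rfloor$. Let
$\theta$ be irrational, with
\begin{equation}
\label{good}
q_p(\theta)\geq\varepsilon p
\quad\mbox{and}\quad
q_{p_1}(\theta)\geq\varepsilon p_1 .
\end{equation}
Then every $re^{2\pi i\theta}\in{\mathcal R}_p$ with $r\geq 0$ belongs to
$\Theta_{\lfloor(1+4\varepsilon)p\rfloor}$.
\end{prop}

\section{Geometric properties}
\label{secgeo}

Let $T$ be a stochastic matrix, let $Tz=\lambda z$, and let $P$ be the convex
hull of the coordinates of $z$. Then $\lambda P\subset P$, but $P$ may have
many more vertices than the rank of $T$. The next quantity measures the rank
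which is needed in one part of the plane.

\begin{definition}
Let $P'\subset P$ be polygons and let $U\subset\mathbb C$. We denote by
$\nu(U;P',P)$ the largest number of real affine functions $f_1,\dots,f_n$ such
that
\begin{itemize}
\item[(i)] each $f_k$ is positive somewhere on $P'$,
\item[(ii)] $f_k\leq1$ and $f_k+f_l\leq0$ on $P$, for all $k$ and all $l\neq k$,
\item[(iii)] $f_k\leq-1$ on $P\setminus U$, for all $k$.
\end{itemize}
\end{definition}

This number does not decrease when $P'$ grows or $P$ shrinks. It is unchanged
when $U$, $P'$ and $P$ are multiplied by the same non-zero complex number.

\begin{lemm}
\label{lemrank}
With $T$, $\lambda$ and $P$ as above, and for pairwise disjoint sets
$U_1,\dots,U_m$,
$$
\sum_{j=1}^m\nu(U_j;\lambda P,P)\leq\mathrm{rank}\,T.
$$
\end{lemm}

The main step is a converse, which produces a polygon with few vertices when
$\nu$ is small at many successive inclusions. Given $\sigma>0$, a polygon is
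called $\sigma$-round if it lies between the discs of radii $\cos\sigma$ and
$1$. For a closed sector $J$, we denote by $J^+$ the open sector obtained by
adding the angle $5\sigma$ on each side.

\begin{prop}
\label{proplocal}
For all integers $W,K\geq1$ there is an integer $R$ with the following
property. Let $0<\sigma\leq1/(W+20)$ and let $J$ be a closed sector whose angle
lies in $(0,W\sigma]$. Let $P_0\subset\dots\subset P_R$ be $\sigma$-round
polygons such that $P_i\cap J$ has at most $K$ vertices for each $i\geq1$. Then
there is a polygon $Q$ with $P_0\cap J\subset Q\subset P_R\cap J$ which has at
most
$$
8+\max_{1\leq i\leq R}\nu(J^+;P_{i-1},P_i)
$$
vertices.
\end{prop}

The coefficient of $\nu$ is $1$, and $R$ does not depend on how close the
vertices are to each other. These two features lead to an exact bound in
Theorem~\ref{theomain}. The proof uses two lemmas. The first one is the usual
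duality for nested polygons, compare~\cite{ABOSY}.

\begin{lemm}
\label{lemcaps}
Let $B'\subset B$ be polygons with non-empty interiors, and let $N$ be the
least number of vertices of a polygon lying between them. Then there are $N-1$
affine functions, each positive somewhere on $B'$, such that at most one of
them is positive at any point of $B$.
\end{lemm}

Such functions cannot always be rescaled so that their pairwise sums are
non-positive. The second lemma shows that this obstruction cannot persist along
a long nested sequence, provided the functions may be modified.

\begin{lemm}
\label{lemsep}
For all $n\geq1$ and $G\geq1$ there is an integer $M=M(n,G)$ with the following
property. Let $Q_0\supset\dots\supset Q_M$ be polygons and let
$\ell_1,\dots,\ell_n$ be affine functions. Assume that
\begin{itemize}
\item[(a)] at most one $\ell_k$ is positive at any point of $Q_0$,
\item[(b)] each $\ell_k$ is positive at exactly one vertex $v_k(t)$ of each $Q_t$,
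\item[(c)] $|\ell_j(v_k(t))|\leq G$ for all $j$, $k$ and $t$.
\end{itemize}
Then there are $t<M$ and affine functions $f_1,\dots,f_n$ such that
$f_k(v_k(t+1))>0$, and such that $f_k\leq1$ and $f_k+f_l\leq0$ on $Q_t$ for
$l\neq k$. Moreover, $f_k\leq0$ at every point of the plane where all the
$\ell_j$ are at most $0$, and $f_k\leq-1$ at every point where they are all at
most $-1$.
\end{lemm}

Finally, the local polygons are assembled along the orbits of the rotation by
$2\pi\theta$. Part~(i) below is the two-tower form of the three-distance
theorem~\cite{Sos}. The polygon used for part~(iii) is classical,
see~\cite{DM}.

\begin{lemm}
\label{lemfarey}
Let $\lambda=re^{2\pi i\theta}$ with $0<r\leq1$ and $\theta$ irrational. Let
$a_-/q_-<\theta<a_+/q_+$ be consecutive Farey fractions of order $n\geq2$. Put
$\alpha=2\pi(q_-\theta-a_-)$, $\beta=2\pi(a_+-q_+\theta)$, $h_1=q_+$ and
$h_2=q_-$. Let $I_1$ and $I_2$ be the closed sectors with arguments in
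$[0,\alpha]$ and $[-\beta,0]$.
\begin{itemize}
\item[(i)] One has $\alpha+\beta\leq2\pi/q_n(\theta)$ and
$\lambda^{h_j}I_j\subset I_1\cup I_2$. The sectors $\lambda^kI_j$, for $j=1,2$
and $0\leq k<h_j$, cover the plane and have disjoint interiors. Their boundary
rays pass through the points $\lambda^k$, $0\leq k<h_1+h_2$.
\item[(ii)] For each $q$, the set $\{\theta:q_n(\theta)=q\}$ has measure at
most $4/n$.
\item[(iii)] If $q=q_n(\theta)\geq3$ and $\lambda\notin\Theta_n$, then
$r^q>\cos(\pi/q)$.
\end{itemize}
\end{lemm}

\section{Examples}
\label{secex}

Paragraph~\ref{circ} shows that ${\mathcal S}_p$ can differ from $\Theta_p$.
Paragraph~\ref{lin} shows that the difference between order and rank can be
proportional to $p$.

\subsection{A circulant checkerboard copula}
\label{circ}

\begin{ex}
Let $p\geq3$ be odd, let $S$ be the cyclic shift of order $p+1$, and let
$T=(I_{p+1}+S)/2$. The vector with alternating signs is annihilated by $T$ and
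by ${}^tT$. The checkerboard density of $T$ is therefore of the
form~(\ref{family}) with only $p$ functions. It has the eigenvalue
$\lambda=(1+e^{2\pi i/(p+1)})/2$, for which
$(1-\mathrm{Re}\,\lambda)/\mathrm{Im}\,\lambda=\tan(\pi/(p+1))$. By (K2),
$\lambda\in{\mathcal S}_p\setminus\Theta_p$.
\end{ex}
For $p=3$, this is the well-known matrix of rank $3$ and non-negative rank
$4$~\cite{CR}.

\subsection{A linear gap between order and rank}
\label{lin}

Let $h\geq4$ be even, $L=2h-1$ and $w=1+L^{-1/2}$. Define an $L$-periodic
sequence by $y_k=w$ for $1\leq k<h$ and $y_k=1/w$ for $h\leq k\leq L$. For
$m\geq3$, let $F$ be the matrix indexed by ${\mathbb Z}/mL{\mathbb Z}$ whose
non-zero entries are
\begin{equation}
\label{defF}
\begin{array}{lll}
F_{k,k}=y_k, & F_{k,k+1}=1 & \mbox{for all }k,\\
F_{k,k+h}=w^{1-h}, & F_{k,k+h-L}=w^{-h} & \mbox{for }k\equiv0\pmod L.
\end{array}
\end{equation}
Dividing each row by its sum gives an irreducible stochastic matrix $T_{L,m}$.
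The slight variation of $y_k$ creates an approximate null vector in each
period, as for the pseudomodes of twisted Toeplitz matrices~\cite{TC}. The
small entries in the second line of~(\ref{defF}) make it an exact null vector.
Each period then saves one unit of rank, while it lowers the order required by
(K2) by less than one half. Fixing a large $L$ and letting $m$ grow yields:

\begin{theo}
\label{theogap}
There is an absolute constant $\kappa>0$ such that, for all sufficiently large
$p$,
$$
{\mathcal R}_p\not\subset\Theta_{\lfloor(1+\kappa)p\rfloor}.
$$
\end{theo}
Thus Proposition~\ref{proporder} does not extend to all directions. The
matrices used here have rank at most $p$ and size larger than $p$, so that
Theorem~\ref{theogap} makes no assertion about ${\mathcal S}_p$.

\section{Conclusion and further work}
\label{secconc}

For large $p$ and at most frequencies, a copula density of rank $p$ cannot
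sustain an oscillation longer than a Markov chain with $p$ states can. At some
low frequencies, it does better than every chain with $(1+\kappa)p$ states.
Three questions remain open. The first is the order of magnitude of the measure
of $E_p$, for which our pigeonhole arguments give only a very slow decay. The
second is the growth of the least $n$ such that
${\mathcal R}_p\subset\Theta_n$, which lies between $(1+\kappa)p$ and $3p$ for
large $p$. The third is whether a linear gap also occurs for ${\mathcal S}_p$.

\section{Appendix}

\subsection{Proofs of main results}

\paragraph{Proof of Proposition~\ref{propred}.}

Let $A\in{\mathcal A}_\phi$ have rank at most $p$ and let $Ax=\lambda x$ with
$x\neq0$. The case $\lambda=0$ is trivial, so assume $\lambda\neq0$. The
function $f={}^t\phi\,x$ is not zero and, for every $u$,
\begin{equation}
\label{eig}
\int_0^1c(u,v)dv=1,\qquad\int_0^1c(u,v)f(v)dv=\lambda f(u).
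\end{equation}
Write $c(u,v)={}^ta(u)b(v)$, where $a$ and $b$ are linear images of $\phi$ in
${\mathbb R}^p$. The function $(b,b\,\mathrm{Re}f,b\,\mathrm{Im}f)$ is
integrable with values in ${\mathbb R}^{3p}$, so its integral lies in the
convex hull of its range. By Carath\'eodory's theorem for cones, this integral
is a combination of its values at $v_1,\dots,v_N$ with weights $w_j\geq0$,
where $N\leq3p$. Put $T_{ij}=c(v_i,v_j)w_j$ and $z_j=f(v_j)$. By~(\ref{eig}),
$T$ is stochastic and $\sum_jc(u,v_j)w_jz_j=\lambda f(u)$ for all $u$. Hence
$z\neq0$ and $Tz=\lambda z$. The rank of $T$ is at most $p$.

Conversely, let $\lambda$ be an eigenvalue of a stochastic matrix $T$. If
$\lambda$ is real, take $A=\mathrm{diag}\{1,\lambda\}$ and a function $\phi_2$
with values $\pm1$. If $T$ is irreducible with stationary law $\mu$, split
$[0,1]$ into intervals of lengths $\mu_j$, and let $c=T_{ij}/\mu_j$ on the cell
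$(i,j)$. This is a copula density. In an orthonormal basis of the step
functions which starts with $1$, its matrix is similar to $T$.

In the remaining case, $\lambda$ is a non-real eigenvalue of an irreducible
principal submatrix of $T$. By the Perron-Frobenius theorem, this submatrix is
similar to $tT'$, where $0<t\leq1$ and $T'$ is irreducible and stochastic. Let
$\mu$ be the stationary law of $T'$ and let ${\bf1}$ be the vector of ones. The
matrix $T'(tI+(1-t){\bf1}\,{}^t\mu)$ is irreducible and stochastic, and has the
eigenvalue $\lambda$. Its rank and order do not exceed those of $T$, so the
previous case applies. Finally, the size of $A$ can be increased by adding
orthonormal functions with zero coefficients, which gives
$\Theta_p\subset{\mathcal S}_p$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{theomain}.}

Fix $\varepsilon\in(0,1/8]$, let $p$ be large and put
$p'=\lfloor(1+4\varepsilon)p\rfloor$. By Lemma~\ref{lemfarey}(ii),
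condition~(\ref{good}) fails on a set of measure at most $8\varepsilon$.

Let $q<s$ be the denominators of the Farey neighbors of order $p$ of an
irrational $\theta$. By (K3), $r_{p'}(\theta)=r_p(\theta)$ unless $q+s\leq p'$
or $q$ has a multiple in $(p,p']$. We bound the measure of these exceptions.
The directions with $q<\sqrt\varepsilon\,p$ have measure at most
$4\sqrt\varepsilon$. Assume now that $q\geq\sqrt\varepsilon\,p$.
\begin{itemize}
\item At most $4\varepsilon p^2$ pairs $(q,s)$ satisfy $p<q+s\leq p'$. Each
corresponds to at most two Farey intervals, of length
$1/(qs)\leq2/(\sqrt\varepsilon\,p^2)$. Their total length is at most
$16\sqrt\varepsilon$.
\item If $jq\in(p,p']$, then $j\leq2/\sqrt\varepsilon$. Since $j$ and $jq$
determine $q$, there are at most $8\sqrt\varepsilon\,p$ such values of $q$.
They contribute at most $32\sqrt\varepsilon$.
\end{itemize}
Outside a set of measure at most $8\varepsilon+52\sqrt\varepsilon$,
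Proposition~\ref{proporder} thus shows that
$re^{2\pi i\theta}\in{\mathcal R}_p$ implies
$r\leq r_{p'}(\theta)=r_p(\theta)$. The other implications follow from
Proposition~\ref{propred}. Letting $\varepsilon$ tend to $0$ slowly enough as
$p\to\infty$ proves the theorem. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{proporder}.}

Put
$$
D=7\varepsilon^{-3/2},\quad
\gamma=\frac{\varepsilon}{60D},\quad
W=\left\lceil\frac{4\pi}{\varepsilon\gamma D}\right\rceil,\quad
K=3+\left\lceil\frac{6}{\varepsilon^2\gamma}\right\rceil,
$$
and let $R$ be given by Proposition~\ref{proplocal}. These constants depend
only on $\varepsilon$, and $p$ is taken large with respect to them. Put
$\sigma=D/p$.

We may assume that $\lambda=re^{2\pi i\theta}\notin\Theta_p$. Let $T$ be a
stochastic matrix of rank at most $p$ and order at most $3p$ with eigenvalue
$\lambda$. Normalize an eigenvector so that a coordinate of largest modulus
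equals $1$, and let $P$ be the convex hull of its coordinates. Then $P$ has at
most $3p$ vertices, lies in the unit disc, and contains all the powers of
$\lambda$.

\smallskip\noindent{\it Step 1: roundness.}
Let $q=q_p(\theta)\geq\varepsilon p$. By Lemma~\ref{lemfarey}(i), the arguments
of the points $\lambda^k$, $0\leq k<2p$, leave no gap larger than $2\pi/q$.
Hence $r^pP$ contains the disc of radius $r^{3p}\cos(\pi/q)$. By
Lemma~\ref{lemfarey}(iii),
$$
r^{3p}\cos(\pi/q)\geq\cos(\pi/q)^{4/\varepsilon}
\geq1-\frac{2\pi^2}{\varepsilon^3p^2}\geq\cos\sigma .
$$
It follows that $\zeta P$ is $\sigma$-round whenever $r^p\leq|\zeta|\leq1$.

\smallskip\noindent{\it Step 2: choice of the sectors.}
Apply Lemma~\ref{lemfarey}(i) with the order $p_1$, and rotate $I_1$ and $I_2$
by a common angle $\chi$, to be chosen. By~(\ref{good}), their angles are at
most $W\sigma$, and $\varepsilon\gamma p/2\leq h_j\leq p_1$. If the angle of
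$I_j$ exceeds $10\sigma$, cut $I_j$ into two outer sectors of angle $5\sigma$,
called margins, and a middle sector, called its core. Otherwise, cut it into
two halves, both called margins. This gives at most six closed sectors $J$. For
$J\subset I_j$, put $h_J=h_j$ and
$$
\nu_k(J)=\nu(\lambda^kJ^+;\lambda P,P),\qquad
\Sigma(J)=\sum_{k=1}^{h_J}\nu_k(J).
$$
If $J$ is the core of $I_j$, then $J^+$ is the interior of $I_j$. The sectors
$\lambda^kJ^+$ which arise from the cores are thus pairwise disjoint. By
Lemma~\ref{lemrank}, the cores contribute at most $p$ to $\sum_J\Sigma(J)$.

If $J$ is a margin, then $J^+$ has angle at most $15\sigma$. Let
$m=\lfloor2\pi/(15\sigma)\rfloor\geq1/(3\sigma)$ and let $\chi$ run over the
$m$ multiples of $2\pi/m$. For fixed $k$, the $m$ positions of $\lambda^kJ^+$
are disjoint. By Lemma~\ref{lemrank}, the average of $\nu_k(J)$ over $\chi$ is
at most $p/m\leq3D$. The margins give at most $4p_1$ such terms. We can
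therefore fix $\chi$ so that
\begin{equation}
\label{budget}
\sum_J\Sigma(J)\leq p+12Dp_1.
\end{equation}

\smallskip\noindent{\it Step 3: one polygon in each sector.}
Fix $J$, write $h=h_J$, and put $P_k=r^h\lambda^{-k}P$ for $0\leq k\leq h$.
These polygons increase with $k$ and are $\sigma$-round. Besides,
$\nu(J^+;P_{k-1},P_k)=\nu_k(J)$.

The polygon $P_k\cap J$ is similar to $P\cap\lambda^kJ$. If it has more than
$K$ vertices, then more than $K-3$ vertices of $P$ are interior to
$\lambda^kJ$. These interiors are disjoint for $1\leq k\leq h$, so this occurs
for at most $3p/(K-3)\leq\varepsilon h$ values of $k$. Among the other values
in $\{1,\dots,h\}$, select $k_1<\dots<k_R$ with the $R$ smallest values of
$\nu_k(J)$, and call $\nu^*$ the largest of these $R$ values. At least
$(1-\varepsilon)h-R\geq(1-2\varepsilon)h$ indices satisfy
$\nu_k(J)\geq\nu^*$. Hence
$$
h\nu^*\leq\Sigma(J)/(1-2\varepsilon).
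$$
With $k_0=0$, monotonicity gives
$\nu(J^+;P_{k_{i-1}},P_{k_i})\leq\nu_{k_i}(J)\leq\nu^*$.
Proposition~\ref{proplocal} then provides a polygon $Q_J$ with at most
$\nu^*+8$ vertices such that
$$
(r^hP)\cap J\subset Q_J\subset(r^h\lambda^{-h}P)\cap J.
$$
Put $Q'_J=r^{-h}Q_J$. Then $P\cap J\subset Q'_J$ and
$\lambda^hQ'_J\subset P\cap\lambda^hJ$.

\smallskip\noindent{\it Step 4: an invariant polygon.}
By Lemma~\ref{lemfarey}(i), for each $J$,
$$
\lambda^{h_J}Q'_J\subset P\cap(I_1\cup I_2)\subset\bigcup_{J'}Q'_{J'}.
$$
Multiplication by $\lambda$ thus maps the union of the polygons
$\lambda^kQ'_J$, $0\leq k<h_J$, into itself. The same holds for its convex
hull. By Step~3 and~(\ref{budget}), this hull has at most
$$
\frac{p+12Dp_1}{1-2\varepsilon}+48p_1
\leq\frac{1+\varepsilon}{1-2\varepsilon}\,p\leq(1+4\varepsilon)p
$$
vertices, and (K1) applies. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{proplocal}.}

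Let $G=(W+2)^2$ and $M=\max_{n\leq K}M(n,G)$, with the notation of
Lemma~\ref{lemsep}. Put $S=2^{K+1}(M+1)$ and $R=S^K$. Write $B_i=P_i\cap J$.
For $i<j$, let $N(i,j)\leq K$ be the least number of vertices of a polygon
between $B_i$ and $B_j$. This number does not decrease on passing to a
subinterval of $[i,j]$.

Cut $[0,R]$ into $S$ equal intervals. If one of them has a larger value of $N$,
pass to it and repeat. There are at most $K-1$ such increases. We thus reach an
interval $[i_0,i_1]$ of length at least $S$ whose $S$ subintervals all have the
value $N=N(i_0,i_1)$. It suffices to find $i$ such that
$\nu(J^+;P_{i-1},P_i)\geq N-8$, and we may assume $N>8$.

Apply Lemma~\ref{lemcaps} to $B_{i_0}\subset B_{i_1}$. The set
$P_{i_1}\cap\partial J$ consists of two segments with three endpoints in all.
At most three of the functions are positive at one of these endpoints. Keep
$N-4$ of the others and call them $\ell_k$. They are non-positive on
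$P_{i_1}\cap\partial J$. They are also non-positive on $P_{i_1}\setminus J$,
since a segment joining a point of $J$ to a point outside $J$ meets
$\partial J$.

Rescale them so that $\ell_k(x)=(\langle\xi_k,x\rangle-c_k)/\sigma^2$ with
$|\xi_k|=1$. The maximum of $\langle\xi_k,\cdot\rangle$ on $P_{i_0}$ is at least
$\cos\sigma$ and is attained in $J$. Replacing $c_k$ by
$\max(c_k,\cos2\sigma)$ therefore preserves all the properties above. A point of
the unit disc where $\ell_k>0$ now has modulus larger than $\cos2\sigma$, and
makes an angle smaller than $2\sigma$ with $\xi_k$. In particular, $\xi_k$ is
within the angle $2\sigma$ of $J$, so that
\begin{equation}
\label{far}
\ell_k\leq(\cos3\sigma-\cos2\sigma)/\sigma^2\leq-1
\quad\mbox{on }P_{i_1}\setminus J^+.
\end{equation}
At a point of $B_{i_1}$ where some $\ell_k$ is positive, we also have, for
all $j$,
$$
2\geq\ell_j\geq\big(\cos(2\sigma)\cos((W+2)\sigma)-1\big)/\sigma^2\geq-G.
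$$

In every second subinterval of $[i_0,i_1]$, choose a polygon with $N$ vertices
which realizes the minimum. This gives $2^K(M+1)$ nested polygons between
$B_{i_0}$ and $B_{i_1}$. On each of them, every $\ell_k$ is positive at some
vertex, and different $k$ use different vertices. Hence at least $N-8$ of the
functions are positive at exactly one vertex. By the pigeonhole principle,
there are $M+1$ polygons $Q_0\supset\dots\supset Q_M$ for which the same $N-8$
functions have this property.

Lemma~\ref{lemsep} gives $t$ and $f_1,\dots,f_{N-8}$. Since every second
subinterval was skipped, there is $i\leq i_1$ with
$Q_{t+1}\subset B_{i-1}\subset B_i\subset Q_t$. Each $f_k$ is thus positive
somewhere on $P_{i-1}$, and $f_k\leq1$ and $f_k+f_l\leq0$ on $P_i\cap J$. These
inequalities also hold on $P_i\setminus J$, where all the $f_k$ are
non-positive. By~(\ref{far}), $f_k\leq-1$ on $P_i\setminus J^+$. Therefore
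$\nu(J^+;P_{i-1},P_i)\geq N-8$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{theogap}.}

Let $g_k=(-1)^kw^{-|k-h|}$ for $1\leq k\leq L$, and $g_k=0$ for the other
indices. For $1\leq k<L$, we have $(Fg)_k=y_kg_k+g_{k+1}=0$. Since $h$ is even
and $L$ is odd,
$$
(Fg)_0=g_1+w^{1-h}g_h=0,\qquad(Fg)_L=g_L/w+w^{-h}g_h=0.
$$
The other rows do not meet the support of $g$. The translates of $g$ by
multiples of $L$ are thus $m$ null vectors with disjoint supports, and
$\mathrm{rank}\,T_{L,m}\leq m(L-1)$.

We look for an eigenvalue $\lambda=1+\zeta$ with an eigenvector such that
$z_0=1$ and $z_{k+L}=\omega z_k$, where $\omega=e^{2\pi i/m}$. Put $t_k=1+y_k$,
$\delta_1=w^{1-h}$, $\delta_2=w^{-h}$ and
$$
X(\zeta)=\prod_{k=1}^{L-1}(1+t_k\zeta),\qquad
Y(\zeta)=\prod_{k=h}^{L-1}(1+t_k\zeta).
$$
The rows $1\leq k<L$ read $z_{k+1}=(1+t_k\zeta)z_k$. For small $\zeta$ they
determine $z$, with $z_1=\omega/X$, $z_h=\omega/Y$ and $z_{h-L}=1/Y$. The only
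remaining equation is the row $0$, which becomes
\begin{equation}
\label{disp}
\omega=X\,\frac{1+t_L\zeta+(\delta_1+\delta_2)(1+\zeta)-\delta_2/Y}
{1+\delta_1X/Y}.
\end{equation}
As $L\to\infty$, $\delta_2<\delta_1=O(e^{-\sqrt L/4})$. On the disc
$|\zeta|\leq1/(10L)$, the functions $X^{\pm1}$ and $Y^{\pm1}$ are bounded by an
absolute constant. For large $L$, the right-hand side of~(\ref{disp}) is
therefore $\exp\Psi(\zeta)$, where $\Psi$ is analytic on this disc, real on the
real axis, vanishes at $0$, and satisfies
$$
\Psi(\zeta)=\sum_{k=1}^L\log(1+t_k\zeta)+O(\delta_1).
$$
Write $\Psi(\zeta)=s_1\zeta-s_2\zeta^2/2+\cdots$. Cauchy's estimates give
$s_1=\sum t_k+O(L\delta_1)$ and $s_2=\sum t_k^2+O(L^2\delta_1)$, with sums over
one period. Since $|t_k-2|\leq L^{-1/2}$, for large $L$,
$$
L-\frac{(\sum t_k)^2}{\sum t_k^2}
\leq\frac{L\sum(t_k-2)^2}{\sum t_k^2}\leq\frac13.
$$
We now fix $L$ so large that $s_1>0$, $s_2>0$ and $s_1^2/s_2>L-1/2$.

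For large $m$, the inverse function theorem gives a solution of
$\Psi(\zeta)=2\pi i/m$, namely
$$
\zeta=\frac{2\pi i}{s_1m}-\frac{2\pi^2s_2}{s_1^3m^2}+O(m^{-3}).
$$
The corresponding eigenvalue of $T_{L,m}$ satisfies
$$
\lim_{m\to\infty}m\,\frac{1-\mathrm{Re}\,\lambda}{\mathrm{Im}\,\lambda}
=\frac{\pi s_2}{s_1^2}<\frac{\pi}{L-1/2}.
$$
Take $\kappa=1/(2L)$, $m=\lfloor p/(L-1)\rfloor$ and
$n=\lfloor(1+\kappa)p\rfloor$. Then $\lambda\in{\mathcal R}_p$ by
Proposition~\ref{propred}, whereas
$$
\lim_{p\to\infty}m\tan(\pi/n)=\frac{\pi}{(1+\kappa)(L-1)}>\frac{\pi}{L-1/2}.
$$
By (K2), $\lambda\notin\Theta_n$ for large $p$. \hfill$\Box$

\subsection{Proofs of auxiliary results}

\paragraph{Proof of Lemma~\ref{lemrank}.}

Collect the functions associated with all the $U_j$ in one list
$f_1,\dots,f_n$. If $f_k$ and $f_l$ come from different sets, then at each point
of $P$ one of them is at most $-1$ and the other is at most $1$. Thus
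$f_k+f_l\leq0$ on $P$ for all $k\neq l$. At most one function is positive at any
point of $P$, and the positive parts satisfy
$$
f_k^+-\sum_{l\neq k}f_l^+\geq f_k\quad\mbox{on }P.
$$
Choose $i_k$ with $f_k(\lambda z_{i_k})>0$, and put
$H_{kl}=\sum_jT_{i_kj}f_l^+(z_j)$. Since $f_k$ is affine,
$$
H_{kk}-\sum_{l\neq k}H_{kl}\geq\sum_jT_{i_kj}f_k(z_j)=f_k(\lambda z_{i_k})>0.
$$
The non-negative matrix $H$ is strictly diagonally dominant, hence invertible.
It factors through $T$, so $n\leq\mathrm{rank}\,T$. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lemcaps}.}

To each non-constant affine function $\ell$ which is positive somewhere on
$B'$, associate $\{x\in\partial B:\ell(x)\geq0\}$. This set is a closed arc or
the whole of $\partial B$. If a finite subset of $\partial B$ meets all these
arcs, then its convex hull contains $B'$ by the separation theorem. It has
therefore at least $N$ points.

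Fix $x_0\in\partial B$. The arcs which avoid $x_0$ are compact intervals of
$\partial B\setminus\{x_0\}$, and $N-2$ points cannot meet them all. For a
family of compact intervals inside a bounded interval, the least number of
points meeting them all equals the largest number of pairwise disjoint members.
This is Gallai's theorem for finite families, and the general case follows by
compactness. Hence $N-1$ of the arcs are pairwise disjoint.

Suppose that two of the corresponding closed half-planes had a common point in
$B$. Their intersection, being convex and unbounded, would meet $\partial B$.
This is impossible since the arcs are disjoint. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lemsep}.}

Put
$$
M_0=16n^2(n+2)!+1,\quad C_0=4GM_0,\quad\eta=(4C_0^n)^{-n},\quad
M=M_0\lceil2nG/\eta\rceil.
$$

\noindent{\it Step 1: reduction to small depths.}
The numbers $d_k(t)=\ell_k(v_k(t))=\max_{Q_t}\ell_k$ lie in $(0,G]$ and do not
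increase with $t$. On some block of $M_0$ consecutive steps, their sum drops by
at most $\eta/2$. Relabel this block as $0\leq t\leq M_0$, and subtract the
constant $(d_k(M_0)-\eta/2)^+$ from $\ell_k$. Assumptions (a) and (b) still
hold, (c) holds with $2G$, and now $0<d_k(t)\leq\eta$. Since the functions have
been lowered, it suffices to prove the conclusion for them.

\smallskip\noindent{\it Step 2: monotone ratios.}
Let $\ell_0=-1$. For $k\geq1$ and $j\in\{0,\dots,n\}\setminus\{k\}$, put
$$
a_{jk}(t)=-\ell_j(v_k(t))/d_k(t),\qquad a_{k0}(t)=1.
$$
Assumption (a) on the segment $[v_j(t),v_k(t)]$, together with Step~1, shows that
these numbers are positive and that
\begin{equation}
\label{two}
a_{jk}a_{kj}\geq1\quad(j,k\geq1),\qquad a_{0k}a_{k0}\geq1/\eta.
\end{equation}
Fix $t<M_0$. For $k\geq1$ and $j\neq k$, consider the affine function
$$
u_{jk}=-\ell_j-a_{jk}(t)\ell_k .
$$
It vanishes at $v_k(t)$. If $j\geq1$, it is non-negative at $v_j(t)$
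by~(\ref{two}). At every other vertex of $Q_t$, both $\ell_j$ and $\ell_k$ are
non-positive. Hence $u_{jk}\geq0$ on $Q_t$. Its value at $v_k(t+1)$ is
\begin{equation}
\label{incr}
u_{jk}(v_k(t+1))=\big(a_{jk}(t+1)-a_{jk}(t)\big)d_k(t+1),
\end{equation}
so that every $a_{jk}$ is non-decreasing in $t$. To make the increments
positive, put, for all $j\neq k$ in $\{0,\dots,n\}$,
$$
\tilde a_{jk}(t)=(1+t/M_0)a_{jk}(t),\qquad
\Delta_{jk}=\tilde a_{jk}(t+1)-\tilde a_{jk}(t).
$$
Then $a_{jk}\leq\tilde a_{jk}\leq2a_{jk}$, $\Delta_{jk}>0$ and
$\Delta_{jk}\geq a_{jk}(t+1)-a_{jk}(t)$.

\smallskip\noindent{\it Step 3: modified functions.}
For $k\geq1$, define
$$
g_k=\ell_k-\frac1{2n}\sum_{j\neq k}\frac{u_{jk}}{\Delta_{jk}},
$$
where the sum has $n$ terms and includes $j=0$. Then $g_k(v_k(t))=d_k(t)$, and
$g_k(v_k(t+1))\geq d_k(t+1)/2>0$ by~(\ref{incr}). For distinct $k,l\geq1$, put
$$
b_{kl}=-\frac{g_k(v_l(t))}{d_l(t)},\qquad
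b_{k0}=1+\frac1{2n}\sum_{j\neq k}\frac1{\Delta_{jk}},\qquad
b_{0k}=\frac1{d_k(t)}.
$$
Wherever $\ell_k\leq0$, we have $u_{jk}\geq-\ell_j$. Hence $g_k\leq0$ where all
the $\ell_j$ are at most $0$, and $g_k\leq-b_{k0}$ where they are all at most
$-1$.

We claim that, for distinct indices in $\{0,\dots,n\}$,
\begin{equation}
\label{key}
b_{kl}\geq a_{kl}(t),\qquad b_{kl}\,\Delta_{jk}\geq\tilde a_{jl}(t)/C,
\end{equation}
with $C=4n$ if $k\neq0$, and with $C=C_0$ in all cases. For $k,l\geq1$, this
holds because all the $u_{jk}$ are non-negative at $v_l(t)$, and
$u_{jk}(v_l(t))\geq a_{jl}(t)d_l(t)$ when $j\neq l$. For $l=0$, it follows from
the definition of $b_{k0}$. For $k=0$, it follows from $\Delta_{j0}=1/M_0$ and
$\tilde a_{jl}(t)\leq4G/d_l(t)$.

\smallskip\noindent{\it Step 4: cycles.}
Consider a cycle $k_1,\dots,k_L$ of distinct elements of $\{0,\dots,n\}$, with
subscripts read modulo $L$. Call it bad at time $t$ if
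$\prod_ib_{k_ik_{i+1}}<1$ at that time. By~(\ref{two}) and~(\ref{key}), a cycle
of length $2$ is never bad. For $L\geq3$ and $1\leq s\leq L-1$, introduce the
geometric means
$$
\pi_s(t)=\Big(\prod_{i=1}^L\tilde a_{k_ik_{i+s}}(t)\Big)^{1/L}.
$$
They increase with $t$. By~(\ref{two}), $\pi_1\pi_{L-1}\geq1$, and
$\pi_1\pi_{L-1}\geq\eta^{-2/L}\geq\eta^{-1/n}$ if the cycle contains $0$. At a
bad time,
\begin{equation}
\label{cascade}
\pi_1(t)<2,\qquad
\pi_s(t+1)\geq\pi_s(t)+\pi_{s+1}(t)/C\quad(1\leq s\leq L-2).
\end{equation}
The first inequality follows from $\tilde a_{kl}\leq2b_{kl}$. For the second
one, multiply the second inequalities of~(\ref{key}) over the triples
$(j,k,l)=(k_i,k_{i+s},k_{i+s+1})$. This shows that the geometric mean of the
increments $\Delta_{k_ik_{i+s}}$ is at least $\pi_{s+1}(t)/C$. It remains to use
the superadditivity of the geometric mean.

Suppose first that the cycle avoids $0$, so that $C=4n$. From its first bad
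time on, $\pi_{L-1}>1/2$. By~(\ref{cascade}), $\pi_{L-2}\geq2$ after $16n$ bad
times. Repeating the argument, $\pi_1\geq2$ after $16n(L-2)$ bad times, and the
cycle is never bad again.

Suppose now that the cycle contains $0$. From its first bad time on,
$\pi_{L-1}>\eta^{-1/n}/2=2C_0^n$. By~(\ref{cascade}), $\pi_1\geq2$ after $L-2$
bad times, with the same conclusion.

Each cycle is thus bad at most $16n^2$ times, and there are at most $(n+2)!$
cycles. By the choice of $M_0$, there is a time $t<M_0$ at which no cycle is
bad.

\smallskip\noindent{\it Step 5: weights.}
At this time, let $\omega_l$ be the least product of the coefficients $b$ along
a path from $0$ to $l$, the empty product being $1$. As no cycle is bad, this
minimum exists and is positive, $\omega_0=1$, and
$\omega_l\leq\omega_kb_{kl}$ for all $k\neq l$. Put $f_k=\omega_kg_k$. Then
$f_k(v_k(t+1))>0$ and
$$
f_k(v_k(t))=\omega_kd_k(t)\leq1,\qquad
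f_k(v_l(t))=-\omega_kb_{kl}d_l(t)\leq-f_l(v_l(t))\quad(l\neq k).
$$
At the other vertices of $Q_t$, all the $\ell_j$ are non-positive, and so are all
the $f_k$. The inequalities $f_k\leq1$ and $f_k+f_l\leq0$ therefore hold at every
vertex of $Q_t$, hence on $Q_t$. The last assertions of the lemma follow from
Step~3 and $\omega_kb_{k0}\geq\omega_0=1$. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lemfarey}.}

(i) The identity $a_+q_--a_-q_+=1$ gives $h_1\alpha+h_2\beta=2\pi$, whence the
bound on $\alpha+\beta$. The numbers $\lambda^{h_1}$ and $\lambda^{h_2}$ have
arguments $-\beta$ and $\alpha$. Thus $\lambda^{h_1}I_1$ and $\lambda^{h_2}I_2$
correspond to $[-\beta,\alpha-\beta]$ and $[\alpha-\beta,\alpha]$, and the
boundary rays are as stated. The union of the sectors is closed and is mapped
into itself by an irrational rotation, so it is the whole plane. Their angles add
up to $2\pi$, so their interiors are disjoint.

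(ii) At most $2q$ Farey intervals have smaller denominator $q$. Their other
denominator exceeds $n/2$, so each has length at most $2/(qn)$.

(iii) By conjugation, we may assume $q=q_-<s=q_+$. The points $1$, $\lambda^s$
and $\lambda^{s-q}$ have arguments $0$, $-\beta$ and $-\alpha-\beta$. The
triangle with vertices $0$, $1$ and $\lambda^{s-q}$ contains every point with
argument in $[-\alpha-\beta,0]$ and modulus at most $r^{s-q}\cos(\pi/q)$. If
$r^q\leq\cos(\pi/q)$, it therefore contains $\lambda^s$. The convex hull of
$0,1,\lambda,\dots,\lambda^{s-1}$ is then mapped into itself by $\lambda$. It
contains all the powers of $\lambda$, so $0$ is an interior point and there are at
most $s\leq n$ vertices. By (K1), $\lambda\in\Theta_n$. \hfill$\Box$

\end{document}
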